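# Nearly Minimax Robust Neyman–Pearson Testing for Arbitrary Convex Uncertainty Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex uncertainty classes, the theory of asymptotically minimax robust testing identifies the error exponent of the minimax Neyman–Pearson test with that of the hardest pair of simple hypotheses. This identification is strengthened to a finite-sample inequality. It is proven that if every pair from two dominated convex classes can be tested at level $\alpha$ with miss detection probability $e^{-M}$, then a single test serves both classes at level $\alpha+\eta$ with miss detection probability $(2+M)^Ke^{-M}$. The power $K$ depends on $\eta$ only, and not on the sample size, the sample space or the classes. A power of $M$ is shown to be necessary. Consequently, the minimax test inherits the second-order asymptotics of the hardest pair. These are derived under a moment condition which covers Kullback–Leibler neighborhoods. The likelihood ratio test of the least favorable distributions is shown to lose a factor $e^{c\sqrt n}$ in a simple example.

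## I. Introduction

In robust hypothesis testing, the distribution of the data under each hypothesis is only known to lie in an uncertainty class, and a test is judged by its worst performance over the classes. Such a problem is at least as hard as any simple problem obtained by selecting one distribution from each class. The basic question is how much harder it can be.

For classes generated by 2-alternating capacities it is no harder: a pair of least favorable distributions (LFDs) solves the problem at every sample size [3], [4]. Divergence neighborhoods and moment classes do not have this structure in general. For such classes, Gül [1], [2] takes the LFDs from the saddle value of $\int g_1^ug_0^{1-u}d\mu$. In the Neyman–Pearson (NP) formulation this becomes the minimization of the Kullback–Leibler (KL) divergence, and the resulting likelihood ratio test is proposed as asymptotically minimax. The guarantee concerns the error exponent, and leaves a factor $e^{o(n)}$ undetermined.

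### A. Related work

Finite-sample tests between convex classes were obtained from Hellinger affinities by Le Cam and Birgé, see [6], and in a convex programming framework in [7]. Optimality for all affinities does not imply finite-sample least favorability [5]. The composite Stein exponent is studied in [9]–[11]. Without convexity it may be smaller than the exponent of every pair [9].

The closest work is that of Vera-Sigüenza and Esposito [8], who give finite-sample Rényi bounds for weakly compact convex classes. On finite alphabets they determine the polynomial prefactor when the level decays exponentially, and recover the first-order exponent when the level is fixed. At a fixed level, their upper bound is a Chernoff bound and loses a factor $e^{c\sqrt n}$ already for simple hypotheses.

Second-order expansions go back to Strassen [12]. Composite versions are known for a simple null hypothesis against structured [13] or finitely many [14] alternatives. If the level is imposed under a single distribution and the other class is convex, a nearly optimal test is given by the log-optimal e-variable, or numeraire [15]–[17]. Averaging such statistics over a net handles two composite classes on a finite alphabet $\Omega$, at the cost of a factor $n^{O(|\Omega|)}$. This is of no use for nonparametric classes.

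### B. Motivation

1. Two tests with the same exponent may have very different error probabilities. A criterion finer than the exponent is needed to select a robust test.
2. The theorem of Huber and Strassen holds for every sample size and does not depend on the dimension. It is desirable to know how much of it follows from convexity alone.

### C. Summary of the paper and its contributions

1. For all dominated convex classes and all sample sizes, the minimax NP problem is as easy as its hardest pair, up to $\eta$ in the level and a polylogarithmic factor in the miss detection probability (Theorem II.1). Neither compactness, moment conditions nor the existence of LFDs is assumed.
2. The polylogarithmic factor cannot be removed, and its power must be unbounded as $\eta\to0$ (Theorem V.1).
3. Expansions for the hardest pair carry over to the minimax test on every scale larger than the logarithmic one (Corollary VI.1). The $\sqrt n$ term is determined (Theorem VI.2), in particular for the KL-divergence neighborhoods of [1] (Proposition VI.3). The likelihood ratio test of the LFDs need not attain it (Section VI-C).

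Three known ideas are used in the proof. The numeraire property is from [15]–[17]. The separation of a summand into a central part and rare extreme values goes back to Kolmogorov [18]. The description of a sum by a short discretized signature appears in [19].

### D. Outline of the paper

Section II states the main theorem. Section III prepares its proof, which is given in Section IV. Section V contains the lower bound, Section VI the asymptotic consequences, and Section VII the conclusions.

### E. Notations

Distributions are written in upper case and their densities in lower case. The expectation of $h$ under $P$ is $Ph$, and $P^n$ is the product measure. For a function $X$ on the sample space, $S(X)=\sum_{k=1}^nX(Y_k)$, and $X_+$, $X_-$ are its positive and negative parts. Logarithms are natural and $\Phi$ is the standard normal distribution function. The letter $c$ denotes positive constants, which are absolute unless they belong to a specific example. In Sections III and IV and in the Appendix, $C\ge1$ denotes a quantity which depends only on $\eta$ and is at most $(2/\eta)^c$. Both may change from line to line.

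## II. Fundamentals and the Main Theorem

Let $\mathscr G_0$ and $\mathscr G_1$ be nonempty convex sets of distributions on a measurable space $\Omega$, all having densities with respect to a $\sigma$-finite measure $\mu$. The observations $Y_1,\dots,Y_n$ are i.i.d., and the hypotheses are
$$
\mathcal H_0:\ Y_k\sim P\in\mathscr G_0,\qquad \mathcal H_1:\ Y_k\sim Q\in\mathscr G_1 .
$$
A test $\delta:\Omega^n\to[0,1]$ is the probability of deciding for $\mathcal H_1$. Let $\beta_n(\alpha;P,Q)$ be the minimum of $Q^n(1-\delta)$ subject to $P^n\delta\le\alpha$. The miss detection probabilities of the hardest pair and of the minimax test are
$$
b_n(\alpha)=\sup_{P\in\mathscr G_0,\,Q\in\mathscr G_1}\beta_n(\alpha;P,Q),\qquad
\beta_n^*(\alpha)=\inf\Big\{\sup_{Q\in\mathscr G_1}Q^n(1-\delta):\sup_{P\in\mathscr G_0}P^n\delta\le\alpha\Big\}.
$$
Clearly $b_n\le\beta_n^*$. The main result is an inequality in the other direction.

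**Theorem II.1.** *For every $\eta\in(0,1)$ there is a number $K\le(2/\eta)^c$ such that, for all dominated convex classes, all $n\ge1$, all $\alpha\in[0,1-\eta)$ and all $M\ge0$,*
$$
b_n(\alpha)\le e^{-M}\quad\Longrightarrow\quad\beta_n^*(\alpha+\eta)\le(2+M)^Ke^{-M}.\tag{1}
$$

*Remark II.1.* In the terminology of [1], the theorem concerns NP-tests of Type-I. Exchanging the classes gives the result for Type-II.

*Remark II.2.* There is also a Bayesian form. Let $R_n(\tau)$ be the minimax value of $P^n\delta+e^\tau Q^n(1-\delta)$, where $\tau$ is the logarithm of the prior odds, and let $r_n(\tau)$ be the largest Bayes value of a pair. Since $b_n(r_n(\tau))\le e^{-\tau}$ and $R_n\le1$, for $\tau\ge0$ we have
$$
R_n\big(\tau-K\log(2+\tau)-\log(1/\eta)\big)\le r_n(\tau)+2\eta .
$$
This is informative for unbalanced priors. It does not refine the Chernoff regime, in which both error probabilities are exponentially small.

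## III. Log-Optimal Scores and Their Quantiles

### A. The finite model

Until the last step of the proof, $\Omega$ is finite. The class $\mathscr G_0$ is the convex hull of finitely many strictly positive distributions $P_\theta$, $\theta\in\Theta$, and $\mathscr G_1$ is the convex hull of finitely many $Q_s$. It is assumed that
$$
b_n(\alpha)\le e^{-M},\qquad\alpha+15\eta<1,\qquad M\ge M_0 .
$$
Here $M_0\le(2/\eta)^c$ is large enough for the finitely many inequalities of the type $C(\log M)^4\le M$ used below. For a prior $\rho$ on $\Theta$, the average over $\theta\sim\rho$ is written $\langle\cdot\rangle_\rho$, the mixture is $P_\rho=\langle P_\theta\rangle_\rho$, and $\rho_A$ is $\rho$ conditioned on $A$.

Define the quantiles
$$
q_a(P,X)=\max\{x:P^n[S(X)<x]\le a\},\qquad q^{[j]}=q_{\alpha+j\eta}.
$$
Two consequences of the union bound will be used repeatedly. First,
$$
q_{a+a'}(P,X+W)\ge q_a(P,X)+q_{a'}(P,W).\tag{2}
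$$
Second, if $S(X)$ under $P^n$ and $S(X')$ under $P'^n$ can be coupled so that $S(X)\ge S(X')-x$ with probability at least $1-a'$, then $q_{a+a'}(P,X)\ge q_a(P',X')-x$.

Let $f_u(x)=(1-e^{-ux})/u$ for $0<u\le1$, and let $f=f_{1/2}$. Then $1-e^{-x}\le f_u(x)\le x\le e^x-1$, and $f_u(x)\ge x-ux^2$ for $u|x|\le1$. Markov's inequality gives $P^n[S(X)<x]\le e^{ux}(1-uPf_u(X))^n$, and hence
$$
q_\eta(P,X)\ge nPf_u(X)-u^{-1}\log(1/\eta).\tag{3}
$$
The right side is affine in $P$, so it can be averaged over a prior.

Esseen's concentration inequality [20] is also needed. If $\tilde X$ is the difference of two independent copies of $X$ under $P$, then for every $h>0$,
$$
\sup_xP^n[x\le S(X)\le x+h]\le\frac{c\,h}{\sqrt{n\,\mathbb E\min(\tilde X^2,h^2)}}.\tag{4}
$$

### B. Log-optimal scores

A real function $X\le2M$ is called a *score* if $Qe^X\le1$ for all $Q\in\mathscr G_1$. The exponentials of the scores form a convex set containing the constant $1$.

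**Lemma III.1.** *For every $P\in\mathscr G_0$ there is a score $X_P$ such that*
$$
Pe^{X-X_P}\le1\ \text{ for every score }X,\qquad q^{[2]}(P,X_P)\ge M-\log(1/\eta).\tag{5}
$$

*Proof.* Let $E=e^{X_P}$ maximize $P\log E$ subject to $0\le E\le e^{2M}$ and $Q_sE\le1$ for all $s$. The maximum is attained and $E>0$. Differentiation along the segment from $E$ to $e^X$ gives the first claim.

The Karush–Kuhn–Tucker conditions give multipliers $y_s\ge0$ and a function $\zeta\ge0$ with $p/E=\sum_sy_sq_s+\zeta$. Here $\zeta=0$ wherever $E<e^{2M}$, and $y_s=0$ unless $Q_sE=1$. Multiplying by $E$ and summing over $\Omega$ shows that $\sum_sy_s\le1$. Hence there is $Q\in\mathscr G_1$ for which $X_P\ge\min(Z,2M)$, where $Z=\log(p/q)\in(-\infty,\infty]$.

If $\delta$ is the optimal test for this pair, then for $x=M-\log(1/\eta)$,
$$
P^n[S(Z)<x]\le P^n\delta+e^xQ^n(1-\delta)\le\alpha+\eta .
$$
It remains to account for the clipping. Let $w=P[Z>2M]$ and $v=P[e^{-Z/2};Z\le2M]$. By the Cauchy–Schwarz inequality, $v\le\sqrt{1-w}\le1-w/2$. The probability that some observation is clipped and $S(\min(Z,2M))<M$ is at most
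$$
e^{M/2}\big((v+we^{-M})^n-v^n\big)\le e^{-M/2}\,nw(1-w/4)^{n-1}\le4e^{-M/2}\le\eta.\qquad\blacksquare
$$

### C. Convex cells

The law of $S(X)$ under a mixture $P_\rho^n$ may be quite different from its laws under the $P_\theta^n$. The next lemma removes this difficulty at a polynomial cost. Let
$$
T(P,X)=n|Pf(X)|+nP[f(X)^2],\qquad\lambda=M^{-6}.
$$
The functional $T$ is convex in $P$. A distribution $P$ is called *tame* for $X$ if $T(P,X)\le M^5$.

**Lemma III.2.** *Let $X\le3M$ be any real function. The distributions which are tame for $X$ can be partitioned into at most $M^C$ cells with the following property. If $P$ and $P'$ lie in the convex hull of one cell and $P^\circ$ is tame, then*
$$
q_{a+\eta}(P,X)\ge q_a(P',X)-C,\qquad
q_{a+2\eta}(P,X)\ge q_a\big((1-\lambda)P'+\lambda P^\circ,X\big)-C,\tag{6}
$$
*whenever the levels are less than one.*

The proof is given in the Appendix. From now on, $\kappa\le C$ is a constant such that there are at most $M^{\kappa-5}$ cells, and
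$$
L=4(\kappa+17)\log M .
$$
For a function $W$, its version clipped to $[-L,L]$ is denoted by $\bar W$.

### D. Refinement of a prior

Conditioning a prior on a cell changes the log-optimal score. To keep this change small, a fraction $\lambda$ of the old prior is retained.

**Lemma III.3.** *Let $\rho(A)\ge M^{-\kappa}$, $\rho'=(1-\lambda)\rho_A+\lambda\rho$ and $W=X_{P_{\rho'}}-X_{P_\rho}$. Suppose that $nP_{\rho_A}f(W)\le M^6$. Then*
$$
nP\big[e^{|W|/4};|W|>L\big]\le M^{-5}\quad\text{and}\quad P\bar W\ge0\qquad\text{for }P\in\{P_{\rho_A},P_{\rho'}\}.\tag{7}
$$
*Moreover, with $\nu=nP_{\rho'}\bar W$ and $\Delta=C(\sqrt{\nu L}+L)$,*
$$
P_{\rho'}^n[S(W)>\nu+\Delta]\le2\eta,\qquad\big\langle q_\eta(P_\theta,W)\big\rangle_{\rho_A}\ge\nu-\Delta.\tag{8}
$$

*Proof.* By (5), $P_\rho e^W\le1$ and $P_{\rho'}e^{-W}\le1$. Therefore $P_\rho f_u(W)\le0\le P_{\rho'}f_u(W)$, which implies
$$
P_{\rho_A}f_u(W)\ge P_{\rho'}f_u(W)\ge0,\qquad0<u\le1.\tag{9}
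$$
Since $\bar W\ge f(W)$, the second part of (7) follows. The inequality $P_{\rho'}f(W)\ge0$ also gives $-nP_\rho f(W)\le M^6/\lambda$, so that
$$
nP_\rho\big[e^W-1-f(W)\big]\le M^{12}.
$$
The integrand is nonnegative, and it is at least $e^{|W|/2}$ for $|W|\ge3$. Both distributions in (7) are bounded by $M^\kappa P_\rho$. The first expression in (7) is therefore at most $M^{\kappa+12}e^{-L/4}=M^{-5}$.

For $|w|\le L$ we have $w^2\le2L(e^{-w}-1+w)$. Together with $e^{-\bar W}\le e^{-W}+\mathbf 1\{W>L\}$ this gives
$$
nP_{\rho'}\bar W^2\le2L(\nu+1).
$$
Chebyshev's inequality and (7) prove the first part of (8).

Let $u=1/(L+\sqrt{\nu L})$. For $w<-L$ we have $f_u(w)\ge-|w|e^{|w|/L}\ge-e^{|w|/4}$. Hence
$$
f_u(W)\ge\bar W-u\bar W^2-e^{|W|/4}\mathbf 1\{|W|>L\},
$$
and $nP_{\rho'}f_u(W)\ge\nu-2\sqrt{\nu L}-3$. Averaging (3) over $\rho_A$ and using (9) proves the second part. $\blacksquare$

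## IV. Derivation of the Robust Test

### A. A score for every prior

Write $q^*(\theta,X)=q^{[13]}(P_\theta,X)$.

**Proposition IV.1.** *For every prior $\pi$ there is a score $X$ with*
$$
\big\langle e^{q^*(\theta,X)}\big\rangle_\pi\ge M^{-C}e^M .
$$

The prior is refined twice. After the first refinement, the quantile of the new score may still fall short of $M$. It will be shown that, for sufficiently many $\theta$, a large shortfall forces the sum to be widely spread. A small increase of the level then pays for the fluctuations caused by the second refinement.

*Proof.* We may assume that
$$
\big\langle e^{q^*(\theta,X)}\big\rangle_\pi\le e^M\quad\text{for every score }X,\tag{10}
$$
since otherwise there is nothing to prove. For any prior $\rho\le M^{2\kappa}\pi$, Jensen's inequality gives
$$
\langle q^*(\theta,X)\rangle_\rho\le\log\big\langle e^{q^*(\theta,X)}\big\rangle_\pi+2\kappa\log M.\tag{11}
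$$
It therefore suffices to find such a $\rho$ and a score for which the left side is at least $M-CL$.

**Step 1. Two consequences of (10).** Let $\rho\le M^{2\kappa}\pi$, $X=X_{P_\rho}$ and $d_\theta=nP_\theta f(X)$. By (3), $d_\theta\le q^*(\theta,X)+C$. Hence (10) and Jensen's inequality give $\langle(d_\theta)_+\rangle_\rho\le CM$. The identity $f(x)^2=4f(x)+4(e^{-x}-1)$ and the inequality $P_\rho e^{-X}\le1$ give $0\le nP_\rho[f(X)^2]\le4\langle d_\theta\rangle_\rho$. Consequently,
$$
\big\langle T(P_\theta,X_{P_\rho})\big\rangle_\rho\le CM.\tag{12}
$$

Next, consider the setting of Lemma III.3 with $\rho_A\le M^{2\kappa}\pi$, and suppose that every $P_\theta$, $\theta\in A$, is tame for $X_{P_\rho}$. By (2) and (3),
$$
q^*(\theta,X_{P_{\rho'}})\ge-M^5+nP_\theta f(W)-C,\qquad\theta\in A .
$$
By (10) and (11), $nP_{\rho_A}f(W)\le M^6$. Thus the hypothesis of Lemma III.3 will hold in both of its applications below.

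**Step 2. The first refinement.** Let $X_0=X_{P_\pi}$. By (12), $T(P_\pi,X_0)\le CM$, and $T(P_\theta,X_0)\le CM$ on a set of $\pi$-mass at least $1/2$. For $\theta$ in this set, the smallest median $m_\theta$ of $X_0$ under $P_\theta$ satisfies
$$
f(m_\theta)^2\le2P_\theta[f(X_0)^2]\le CM/n .
$$
In particular $m_\theta\in[-M,2M]$. Restrict to a subset of mass at least $1/(8M)$ on which the nearest integer to $m_\theta$ has a common value $m$. Then $f(m)^2\le CM$, and $m=0$ if $n\ge M^2$. Define
$$
B=\begin{cases}X_0,&|X_0-m|>3L,\\ m,&|X_0-m|\le3L.\end{cases}
$$
The remaining $P_\theta$ and $P_\pi$ are tame for $B$. Indeed, if $n\ge M^2$, then $|f(B)|+f(B)^2\le2f(X_0)^2$. If $n<M^2$, then $f(B)^2\le f(X_0)^2+CM$, so $T(P,B)\le n+2nP[f(B)^2]\le CM^3$.

By Lemma III.2, there is a set $A$ of the remaining $\theta$ with $\pi(A)\ge M^{-\kappa}$ whose distributions lie in one cell for $B$. Let
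$$
\pi_1=(1-\lambda)\pi_A+\lambda\pi,\qquad X_1=X_{P_{\pi_1}},\qquad W=X_1-X_0,\qquad Z=X_0-B+\bar W .
$$
Lemma III.3 applies to $W$. Furthermore $|Z|\le4L$, and $X_1=B+Z$ wherever $|W|\le L$.

**Step 3. Selection by mean and variance.** Let $z_\theta$ and $V_\theta/n$ be the mean and variance of $Z$ under $P_\theta$. Let $z$ and $V/n$ be those under $P_{\pi_1}$. For a number $0<\varepsilon\le1/(100L)$, to be fixed in Step 5, define
$$
\varphi(\theta)=nP_\theta\big[Z+\varepsilon(Z-z)^2\big]=nz_\theta+\varepsilon V_\theta+\varepsilon n(z_\theta-z)^2 .
$$
Then $\langle\varphi\rangle_{\pi_1}=nz+\varepsilon V$. The constants $C$ in Steps 3 and 4 do not depend on $\varepsilon$. It is claimed that
$$
\langle\varphi\rangle_\pi\le M^3,\qquad\langle\varphi\rangle_{\pi_A}\ge-M^3,\qquad\big\langle(\varphi-M^3)_+\big\rangle_{\pi_A}\le\tfrac12.\tag{13}
$$
If $n<M^2$, this follows from $|\varphi|\le5Ln\le M^3$.

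Let $n\ge M^2$, so that $Z=Z_0+\bar W$ with $Z_0=X_0\mathbf 1\{|X_0|\le3L\}$. Since $|Z_0-f(X_0)|+Z_0^2\le cL^2f(X_0)^2$,
$$
n|PZ_0|+nPZ_0^2\le CL^2M\qquad\text{for }P=P_\pi\text{ and }P=P_\theta,\ \theta\in A .
$$
With (7), this gives the second inequality in (13). For $\theta\in A$, (3) gives $q_\eta(P_\theta,X_0)\ge-CM$. Thus (2), (8), (10) and (11) imply $nP_{\pi_1}\bar W\le CM$. It follows that $n|z|\le CL^2M$ and $nz^2\le M$. Using $(Z-z)^2\le3(Z_0^2+z^2+\bar W^2)$, we obtain
$$
\varphi(\theta)\le M^2+nP_\theta\big[\bar W+3\varepsilon\bar W^2\big],\tag{14}
$$
both for each $\theta\in A$ and on average over $\pi$.

Let $g(w)=\log((1+e^w)/2)$ and $u=1/(10L)$. Then
$$
\bar W+3\varepsilon\bar W^2\le2f_u(g(W))\le e^W-1.\tag{15}
$$
The right inequality follows from $f_u(g)\le e^g-1$. For the left one and $|w|\le L$, use $|g(w)|\le|w|$ and $g(w)=w/2+\log\cosh(w/2)\ge w/2+w^2/(5L)$, which give $2f_u(g(w))\ge w+w^2/(5L)$. The case $w>L$ follows by monotonicity. For $w<-L$, the left side of (15) is below $-2$ and the middle term is above $-2$.

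Since $P_\pi e^W\le1$, (14) and (15) give the first inequality in (13). Next, $X_0+g(W)=\log((e^{X_0}+e^{X_1})/2)$ is a score. By (2), (3), (14) and (15),
$$
q^*(\theta,X_0+g(W))\ge\varphi(\theta)/2-M^2,\qquad\theta\in A .
$$
Hence (10) yields $\langle e^{\varphi/2}\rangle_{\pi_A}\le e^{2M^2}$. As $x_+\le e^{x/2}$, this proves the third inequality in (13).

Let $F=\{\theta\in A:\varphi(\theta)\ge\langle\varphi\rangle_{\pi_A}-1\}$. On $A$,
$$
\varphi\le\langle\varphi\rangle_{\pi_A}-1+(2M^3+1)\mathbf 1_F+(\varphi-M^3)_+ .
$$
Averaging gives $\pi_A(F)\ge1/(6M^3)$. Also $\langle\varphi\rangle_{\pi_1}\le\langle\varphi\rangle_{\pi_A}+2\lambda M^3$ by (13). By (7), (12) and Markov's inequality, removing $\pi_A$-mass at most $CM^{-4}$ from $F$ leaves a set $A'$ with $\pi_A(A')\ge M^{-4}$ on which
$$
\varphi(\theta)\ge nz+\varepsilon V-2,\qquad nP_\theta[|W|>L]\le\eta,\qquad T(P_\theta,X_1)\le M^5.\tag{16}
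$$

**Step 4. Shortfall and spread.** Fix $\theta\in A'$ and put $t=n(z-z_\theta)$. By Chebyshev's inequality, (7) and (16), each of the following events has probability at least $1-2\eta$:
$$
\begin{aligned}
S(X_1)&\le S(B)+nz+\sqrt{V/\eta}&&\text{under }P_{\pi_1}^n,\\
S(X_1)&\ge S(B)+nz_\theta-\sqrt{V_\theta/\eta}&&\text{under }P_\theta^n .
\end{aligned}
$$
Apply in turn (5) for $P_{\pi_1}$, the first event, the second inequality of (6) for $B$, and the second event. The result is
$$
q^{[8]}(P_\theta,X_1)\ge M-C-t-\sqrt{V/\eta}-\sqrt{V_\theta/\eta}.
$$
Since $\varepsilon|z-z_\theta|\le1/2$, (16) gives $t-|t|/2+\varepsilon V\le2+\varepsilon V_\theta$. For either sign of $t$ this implies $t+\varepsilon V/2\le4+2\varepsilon V_\theta$. With $\sqrt{x/\eta}\le\varepsilon x/2+1/(2\varepsilon\eta)$, we obtain the bound on the shortfall
$$
q^{[8]}(P_\theta,X_1)\ge M-3\varepsilon V_\theta-C/\varepsilon.\tag{17}
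$$

To bound the spread, let $X^\flat=X_0+\bar W=B+Z$. Its smallest median $m'$ under $P_\theta$ satisfies $|m'-m|\le L+1$. Moreover,
$$
|Z-(m'-m)|\le6\min(|X^\flat-m'|,L).
$$
Indeed, where $|X_0-m|\le3L$, the left side equals $|X^\flat-m'|$ and is at most $6L$. Elsewhere it is at most $3L$, while $|X^\flat-m'|\ge L/2$. The symmetrization inequality $\Pr[|X^\flat-m'|\ge x]\le2\Pr[|\tilde X^\flat|\ge x]$ now gives
$$
V_\theta\le72\,n\,\mathbb E\min\big((\tilde X^\flat)^2,L^2\big).
$$
By (4), $S(X^\flat)$ falls in any interval of length $h\ge L$ with probability at most $ch/\sqrt{V_\theta}$. Take $h=\eta\sqrt{V_\theta}/c$, and recall that $S(X^\flat)=S(X_1)$ with probability at least $1-\eta$. Then
$$
q^{[11]}(P_\theta,X_1)\ge q^{[8]}(P_\theta,X_1)+\sqrt{V_\theta}/C_1-L,\qquad C_1=c/\eta.\tag{18}
$$
If this $h$ is smaller than $L$, (18) is trivial.

**Step 5. The second refinement.** By (16) and Lemma III.2, there is $A''\subset A'$ with $\pi_1(A'')\ge M^{-\kappa}$ whose distributions lie in one cell for $X_1$. Let
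$$
\rho=(\pi_1)_{A''}\le M^{2\kappa}\pi,\qquad\pi_2=(1-\lambda)\rho+\lambda\pi_1,\qquad X_2=X_{P_{\pi_2}}.
$$
Let $\nu$ and $\Delta$ be given by Lemma III.3 for $X_2-X_1$. Fix $\theta_0\in A''$, and put $v=V_{\theta_0}$ and $r=q^{[8]}(P_{\theta_0},X_1)$. Then
$$
r\ge M-3\varepsilon v-C/\varepsilon\qquad\text{and}\qquad r\ge M-\nu-\Delta-C.\tag{19}
$$
The first bound is (17). The second follows from (5) for $P_{\pi_2}$, the first part of (8), and (6), since $P_{\pi_1}$ is tame for $X_1$ by (12).

By (18) and (6), $q^{[12]}(P_\theta,X_1)\ge r+\sqrt v/C_1-CL$ for every $\theta\in A''$. With (2) and the second part of (8),
$$
\langle q^*(\theta,X_2)\rangle_\rho\ge r+\sqrt v/C_1+\nu-\Delta-CL.\tag{20}
$$

*Case 1: $\nu\ge6\varepsilon v$.* Here $\nu-\Delta\ge\nu/2-CL\ge3\varepsilon v-CL$. By the first bound in (19), the right side of (20) is at least $M-C/\varepsilon-CL$.

*Case 2: $\nu<6\varepsilon v$.* By the second bound in (19), the right side of (20) is at least
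$$
M+\sqrt v/C_1-C_2\sqrt{\varepsilon Lv}-CL,
$$
where $C_2\le C$ does not depend on $\varepsilon$.

Choose $\varepsilon=1/\big(L\max\{100,(C_1C_2)^2\}\big)$. In both cases $\langle q^*(\theta,X_2)\rangle_\rho\ge M-CL$, as required. $\blacksquare$

### B. Proof of Theorem II.1

Consider first the finite model. Let $2\tau=M^{-C}e^M$ be the bound of Proposition IV.1. The convex hull of the vectors $(e^{q^*(\theta,X)})_{\theta\in\Theta}$, with $X$ ranging over the scores, meets the orthant $[\tau,\infty)^\Theta$. Otherwise a separating hyperplane would define a prior contradicting the proposition. Hence there are finitely many scores $X^{(i)}$ and probability weights $w_i$ with
$$
\sum_iw_ie^{q^*(\theta,X^{(i)})}\ge\tau\qquad\text{for all }\theta .
$$
The robust test is
$$
\delta=\mathbf 1\{\Lambda<\eta\tau\},\qquad\Lambda=\sum_iw_i\prod_{k=1}^ne^{X^{(i)}(Y_k)}.\tag{21}
$$
Since $Q^n\Lambda\le1$, its miss detection probability is at most $1/(\eta\tau)\le M^Ce^{-M}$ for every $Q\in\mathscr G_1$.

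Fix $\theta$ and give the index $i$ a weight proportional to $w_ie^{q^*(\theta,X^{(i)})}$. Under $P_\theta^n$, the weighted fraction of indices with $S(X^{(i)})<q^*(\theta,X^{(i)})$ has mean at most $\alpha+13\eta$. If $\Lambda<\eta\tau$, this fraction exceeds $1-\eta$. Thus
$$
P_\theta^n\delta\le\frac{\alpha+13\eta}{1-\eta}\le\alpha+15\eta .
$$

Now consider general classes, with $\alpha+17\eta<1$ and $M\ge M_0+\log2$. We may take $\mu$ to be a probability measure. Select finitely many members of each class, and let $\xi=\min(\eta,e^{-M})/n$. Approximate their densities to within $\xi$ in $L^1(\mu)$ by strictly positive densities which are constant on the parts of one finite partition. Corresponding mixtures are also within $\xi$, and their $n$-fold products are within $n\xi$.

The mixtures of the selected members belong to the classes by convexity, and the partition is sufficient for the approximating distributions. These therefore form a finite model with parameters $\alpha+\eta$ and $M-\log2$. Under the selected members themselves, the test (21) for this model satisfies
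$$
P^n\delta\le\alpha+17\eta,\qquad Q^n(1-\delta)\le3M^Ce^{-M}.\tag{22}
$$

The set of tests is weak-* compact in $L^\infty(\mu^n)$, and each constraint in (22) defines a closed subset. Every finite collection of these constraints can be met. Hence one test meets them for all $P\in\mathscr G_0$ and $Q\in\mathscr G_1$.

For $M<M_0+\log2$, (1) is trivial once $2^K\ge2e^{M_0}$. Replacing $\eta$ by $\eta/17$ completes the proof. $\blacksquare$

## V. Necessity of the Polylogarithmic Factor

The factor in (1) cannot be replaced by a constant, or by a power of $2+M$ which is independent of $\eta$.

**Theorem V.1.** *For every integer $d\ge1$ there are $\alpha,\eta,c_d>0$ with $\alpha+\eta<1$, and a sequence of convex problems on finite alphabets with $n=d+1$ and $b_n(\alpha)\to0$, such that*
$$
\beta_n^*(\alpha+\eta)\ge c_d\,b_n(\alpha)\Big(\log\frac1{b_n(\alpha)}\Big)^d .
$$

*Proof.* The constants $c$ in this proof may depend on $n$. For a large integer $H$, let $\Theta$ consist of the vectors $\theta\in\{-H,\dots,H\}^n$ with $\sum_i\theta_i=0$. Then $(H/n)^d\le|\Theta|\le e^{2nH}$. The letters are the pairs $(i,x)$ of integers with $1\le i\le n$ and $|x|\le H$, and one additional letter. Let $P_\theta$ be uniform on the $n$ letters $(i,\theta_i)$, and let $\mathscr G_0$ be the convex hull of the $P_\theta$.

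Put $a_i=n(n+1)^i-\sum_{j=1}^n(n+1)^j$. Let $\mathscr G_1=\{Q\}$, where
$$
q(i,x)=\exp(-R-3nHa_i-x).
$$
Here $R=cH$ is large enough for the total mass to be at most one, and the remaining mass is placed on the additional letter.

A sample with first components $i_1,\dots,i_n$ is called positive, balanced or negative according to the sign of $\sum_ka_{i_k}$. By the uniqueness of expansions in base $n+1$, it is balanced exactly when $(i_1,\dots,i_n)$ is a permutation. The probabilities $p_+$ and $p_0=n!/n^n$ of positive and balanced samples are the same for all $P\in\mathscr G_0$. Set
$$
\eta=p_0n^{-n}/2,\qquad\alpha=1-p_+-2\eta .
$$

Given $P_\rho$, let $x_i$ be the largest integer with $\rho[\theta_i\ge x_i]\ge1/n$. Since $\rho[\theta_i>x_i]<1/n$, some $\theta$ satisfies $\theta_i\le x_i$ for all $i$. Hence $\sum_ix_i\ge0$. Accept $\mathcal H_0$ on all positive samples, and on the balanced samples in which every letter $(i,x)$ has $x\ge x_i$. This region has $P_\rho^n$-probability at least $p_++p_0n^{-n}=1-\alpha$. Its $Q^n$-probability is at most
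$$
e^{-nR}\big(n^ne^{-3nH}(2e^H)^n+n!\,2^n\big).
$$
Thus $b_n(\alpha)\le ce^{-nR}$.

Consider now a test of level $\alpha+\eta$ for the whole class. For every $\theta$, it must accept some balanced or negative sample in the support of $P_\theta^n$ with probability at least $\eta$. Such a balanced sample determines $\theta$ and has $Q^n$-mass $e^{-nR}$. A negative sample has mass at least $e^{-nR+2nH}\ge|\Theta|e^{-nR}$. In either case,
$$
\beta_n^*(\alpha+\eta)\ge\eta|\Theta|e^{-nR}\ge\eta(H/n)^de^{-nR}.
$$
Since $R=cH$ and $x\log^d(1/x)$ is increasing near zero, the claim follows as $H\to\infty$. $\blacksquare$

## VI. Second-Order Asymptotically Minimax Robust Tests

### A. From the hardest pair to the minimax test

**Corollary VI.1.** *Let the dominated convex classes depend on $n$ in any way. Let $a_n\ge0$ and $s_n/\log(2+a_n)\to\infty$. Suppose that*
$$
\frac{-\log b_n(\alpha)-a_n}{s_n}\longrightarrow\Psi(\alpha)\in\mathbb R\qquad\text{for all }\alpha\in(0,1).
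$$
*Then the same limit holds for $\beta_n^*(\alpha)$ at every continuity point of $\Psi$.*

*Proof.* Put $M_n=-\log b_n(\alpha-\eta)$. By Theorem II.1,
$$
M_n-K\log(2+M_n)\le-\log\beta_n^*(\alpha)\le-\log b_n(\alpha).
$$
Here $\log(2+M_n)=o(s_n)$. Let $n\to\infty$ and then $\eta\to0$. $\blacksquare$

The corollary does not require a Gaussian limit. To make the Gaussian case explicit, fix the classes and let $(\hat G_0,\hat G_1)\in\mathscr G_0\times\mathscr G_1$ have positive densities. Put $\hat X=\log(\hat g_0/\hat g_1)$ and $D=D_{\rm KL}(\hat G_0,\hat G_1)$. The following conditions are imposed.

1. Both classes are convex and weakly compact in $L^1(\mu)$.
2. For all $P\in\mathscr G_0$ and $Q\in\mathscr G_1$, $P\hat X\ge D$ and $Qe^{\hat X}\le1$.
3. For some $\Gamma<\infty$, all $P\in\mathscr G_0$ and all $h\ge1$,
$$
P\hat X_+^3\le\Gamma,\qquad P\min(\hat X_-,h)^3\le\Gamma+\Gamma h^2(P\hat X-D).
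$$

Condition 2 is the first-order condition for minimizing the KL-divergence. Since
$$
D_{\rm KL}(P,Q)=P\hat X+\int p\log\frac{p}{qe^{\hat X}}\,d\mu ,
$$
it implies that the minimum is $D$, and that every minimizing pair satisfies $P\hat X=D$ and $p=qe^{\hat X}$. Given Condition 2, Condition 3 holds whenever $\sup_PP|\hat X|^3<\infty$. Let $V_{\max}$ and $V_{\min}$ be the supremum and infimum of $\operatorname{Var}_P\hat X$ over the minimizing pairs. Both are finite by Condition 3.

The Donsker–Varadhan formula will be used: $Pg\le D_{\rm KL}(P,Q)+\log Qe^g$, and the supremum of $Pg-\log Qe^g$ over bounded $g$ equals $D_{\rm KL}(P,Q)$.

**Theorem VI.2.** *Under Conditions 1–3, for every $\alpha\in(0,1)$,*
$$
-\log\beta_n^*(\alpha)=nD+\sqrt{nV_\alpha}\,\Phi^{-1}(\alpha)+o(\sqrt n),\qquad
V_\alpha=\begin{cases}V_{\max},&\alpha\le1/2,\\V_{\min},&\alpha>1/2.\end{cases}\tag{23}
$$

*Proof.* The function $\Psi(\alpha)=\sqrt{V_\alpha}\,\Phi^{-1}(\alpha)$ is continuous. By Corollary VI.1, it suffices to prove (23) for $b_n$. For a minimizing pair,
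$$
\beta_n(\alpha;P,Q)\ge e^{-x}\big(P^n[S(\hat X)\le x]-\alpha\big).
$$
The central limit theorem therefore gives the inequality "$\le$".

Suppose that "$\ge$" fails. Then there are $\gamma>0$ and pairs $(P_n,Q_n)$ such that, along a subsequence,
$$
-\log\beta_n(\alpha;P_n,Q_n)\le nD+(\Psi(\alpha)-\gamma)\sqrt n.\tag{24}
$$
Passing to a further subsequence, let the pairs converge weakly to $(P,Q)$. If $D_{\rm KL}(P,Q)>D$, some bounded $g$ satisfies $Pg-\log Qe^g>D$. Thresholding $S(g)$ slightly below its mean would then give an exponent larger than $D$ for $(P_n,Q_n)$, contradicting (24). So $(P,Q)$ is a minimizing pair.

Let $X_n=\max(\hat X,-\log n)$. Since $Q_ne^{X_n}\le1+1/n$, the test which accepts $\mathcal H_0$ when $S(X_n)\ge x$ has miss detection probability at most $e^{1-x}$. Since $P_n\hat X_-\le P_n\hat X_+$, we have $P_nX_n^2=O(\log n)$. By Chebyshev's inequality, (24) then forces $P_n\hat X-D\le n^{-1/3}$ for large $n$.

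Condition 3 now shows that $P_n|X_n|^3$ is bounded. Truncation and weak convergence give $\operatorname{Var}_{P_n}X_n\to\sigma^2=\operatorname{Var}_P\hat X$. Also $P_nX_n\ge D$. By Lyapunov's central limit theorem, or by Chebyshev's inequality if $\sigma=0$, the test with
$$
x=nD+\big(\sigma\Phi^{-1}(\alpha)-\gamma/2\big)\sqrt n
$$
has level at most $\alpha$ for large $n$. As $\sigma\Phi^{-1}(\alpha)\ge\Psi(\alpha)$, this contradicts (24). $\blacksquare$

*Remark VI.1.* The switch from $V_{\max}$ to $V_{\min}$ at $\alpha=1/2$ is analogous to the one in channel coding [12], [22], where the two roles are reversed.

### B. KL-divergence neighborhood

Let $\mathscr G_j=\{G:D_{\rm KL}(G,F_j)\le\epsilon_j\}$, with positive nominal densities $f_0$ and $f_1$. The LFDs of the Type-I NP-test in [1], [2] are the solutions of
$$
\hat g_0\propto f_0\,e^{-\hat X/\lambda_0},\qquad\hat g_1\propto f_1\exp\big(e^{\hat X}/\lambda_1\big),\qquad D_{\rm KL}(\hat G_j,F_j)=\epsilon_j.\tag{25}
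$$

**Proposition VI.3.** *Suppose that (25) has a solution with $\lambda_0,\lambda_1>0$, and that $F_0(f_0/f_1)^s<\infty$ for some $s>0$. Then (23) holds with $V_\alpha=\operatorname{Var}_{\hat G_0}\hat X$ for every $\alpha$.*

The moment assumption holds, for example, for every pair of nondegenerate Gaussian nominal distributions.

*Proof.* KL-divergence neighborhoods are convex, closed and uniformly integrable, hence weakly compact. On $\{\hat X\ge0\}$ we have $\hat g_1\le\hat g_0\le cf_0$. By (25), $\exp(e^{\hat X}/\lambda_1)\le c(1+f_0/f_1)$ everywhere. The Donsker–Varadhan inequality gives $\sup_{P\in\mathscr G_0}Pe^{\hat X}<\infty$, which implies the first part of Condition 3.

The normalizing constants in (25) are fixed by the constraints:
$$
\log\frac{\hat g_0}{f_0}=\epsilon_0+\frac{D-\hat X}{\lambda_0},\qquad\log\frac{\hat g_1}{f_1}=\epsilon_1+\frac{e^{\hat X}-1}{\lambda_1}.
$$
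Integrating these identities with respect to $P\in\mathscr G_0$ and $Q\in\mathscr G_1$ yields
$$
0\le D_{\rm KL}(P,\hat G_0)\le\frac{P\hat X-D}{\lambda_0},\qquad0\le D_{\rm KL}(Q,\hat G_1)\le\frac{1-Qe^{\hat X}}{\lambda_1}.
$$
This proves Condition 2 and the uniqueness of the minimizing pair.

Finally, let $g=\min(\hat X_-,h)^3/(2h^2)\le\hat X_-/2$. Since $\hat G_0e^{\hat X_-}\le2$, we have $\log\hat G_0e^g\le\hat G_0[ge^g]\le c/h^2$. Thus $Pg\le(P\hat X-D)/\lambda_0+c/h^2$, which is the second part of Condition 3. $\blacksquare$

### C. Comparison with the likelihood ratio test of the LFDs

The following moment class shows that a different test is needed in general. Let $\Omega=\{-1,0,1\}$, let $\mathscr G_0$ consist of all distributions with mean zero, and let $\mathscr G_1=\{Q\}$ with $q(y)\propto e^{-y}$. The unique minimizer $\hat G_0$ is uniform, $\hat X(y)=y+D$, and Conditions 1–3 hold. By Theorem VI.2,
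$$
-\log\beta_n^*(\alpha)=nD+\sqrt{2n/3}\,\Phi^{-1}(\alpha)+o(\sqrt n).
$$

A threshold test based on $S(\hat X)$ must keep its level both under $(\tfrac12,0,\tfrac12)$, where $\hat X$ has variance one, and under the point mass at zero. Its threshold is therefore at most
$$
x_n=nD+\sqrt n\min\{\Phi^{-1}(\alpha),0\}+o(\sqrt n).
$$
By the central limit theorem under $\hat G_0$, its miss detection probability is at least
$$
Q^n[S(\hat X)>x_n]=\hat G_0^n\big[e^{-S(\hat X)};S(\hat X)>x_n\big]=e^{-x_n+o(\sqrt n)}.
$$
For every $\alpha\ne1/2$, this exceeds the minimax value by a factor $e^{c\sqrt n}$, whatever threshold is used.

## VII. Conclusions

Convexity and domination were shown to be sufficient for an approximate form of the Huber–Strassen theorem in Neyman–Pearson testing. At every sample size, one robust test matches the hardest pair up to an arbitrarily small change of level and a polylogarithmic factor, and a factor of this form is necessary. Beyond the first-order exponent, the asymptotics of the minimax test are thereby reduced to those of simple hypotheses. This was used to determine the $\sqrt n$ term.

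The following questions are left open:

- What is the smallest power $K$ as $\eta\to0$? It is unbounded and at most polynomial in $1/\eta$.
- Can the mixture in (21) be computed efficiently? The present argument only proves its existence.
- Does (1) remain valid if every observation has its own pair of uncertainty classes?

## Appendix: Proof of Lemma III.2

The mean central limit theorem [21] is used in the following form. A sum of i.i.d. copies of a variable $X$ is within Wasserstein-1 distance $\mathbb E|X-\mathbb EX|^3/\operatorname{Var}X$ of the normal law with the same mean and variance. If $X$ lies in an interval of length $\ell$, this distance is at most $\ell$.

**Definition of the cells.** Let $\xi=\eta/5$, $N=\lceil1/\xi\rceil$ and $J=\lceil c\xi^{-4}\rceil$, with $c$ sufficiently large. Divide $(0,1)$ into $nN$ equal intervals. If $n\ge4J$, the first $JN$ and the last $JN$ intervals are called outer, and the union of the others is called the center. If $n<4J$, all intervals are outer.

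Let $x_P$ be the quantile function of $X$ under $P$. The cell of $P$ is determined by the following integers:

- $\lfloor x_P(v)\rfloor$ for every endpoint $v\in(0,1)$ of an outer interval;
- if there is a center, $\lfloor nm_P\rfloor$ and $\lfloor\sqrt n\,s_P\rfloor$, where $m_P$ and $s_P^2$ are the mean and variance of $x_P(U)$ for $U$ uniform on the center.

For tame $P$ we have $nP[X\le-M]\le M^5/f(-M)^2<1/N$. So the recorded quantiles lie in $[-M,3M]$. On this interval, $|x-f(x)|+x^2\le cM^2f(x)^2$. By the Cauchy–Schwarz inequality, the outer intervals contribute at most $\sqrt{4JM^5}$ in absolute value to $nPf(X)$. Hence $n|m_P|$ and $ns_P^2$ are at most $M^8$. There are at most $4JN+2$ recorded integers, and therefore at most $M^C$ cells.

**The first inequality in (6).** Under a mixture of members of one cell, $X$ has the law of $x_{P_I}(U)$, where the index $I$ and the uniform variable $U$ are independent. Couple the uniform variables $U$ and $U'$ belonging to $P$ and $P'$ so that they fall in the center simultaneously. Within each run of consecutive outer intervals, let $U'$ be $U$ shifted cyclically to the left by one interval.

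Unless $U$ is in the first interval of a run, an outer pair of values satisfies $X\ge X'-1$, because the same integer was recorded at the common endpoint. The exceptional event occurs in at least one of the $n$ observations with probability at most $2/N\le2\xi$. The number of outer observations has mean at most $4J$, and exceeds $4J/\xi$ with probability at most $\xi$. This settles the case without a center.

Suppose that there is a center. Let $a_0\le a_1$ be the integers recorded at its endpoints, and put $\ell=a_1-a_0+1$. Both central laws are supported on $[a_0,a_1+1]$. Their means differ by at most $1/n$. Their standard deviations differ by at most $2/\sqrt n$, since mixing adds at most $n^{-2}$ to the average variance.

Condition on the number of central observations. By the mean central limit theorem, the two central sums are within Wasserstein-1 distance $2\ell+3\le5\ell$. They can therefore be coupled to differ by at most $h=5\ell/\xi$ with probability at least $1-\xi$. Altogether,
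$$
q_{a+4\xi}(P,X)\ge q_a(P',X)-4J/\xi-h .
$$
If $\ell\le2$, this proves the claim.

If $\ell\ge3$, the events $\{X\le a_0+1\}$ and $\{X\ge a_1\}$ each have $P$-probability at least $J/n$, and they are separated by a gap $\ell-2\ge\ell/3$. Hence $\Pr[|\tilde X|\ge\ell/6]\ge J/n$. By (4), every interval of length $h$ has probability at most $c/(\xi\sqrt J)\le\xi$ under the law of $S(X)$. Thus $q_{a+5\xi}(P,X)\ge q_{a+4\xi}(P,X)+h$, which proves the claim in this case too.

**The second inequality in (6).** Let $X^\circ=X\mathbf 1\{|X|\le1\}$. Each of $\mathbf 1\{|X|>1\}$, $|X^\circ-f(X)|$ and $(X^\circ)^2$ is at most $cf(X)^2$. Under the tame distributions $P'$ and $P^\circ$, the probability of $\{|X|>1\}$ and the first two moments of $X^\circ$ are therefore at most $cM^5/n$ in absolute value.

In a sample from $P'$, replace each observation independently, with probability $\lambda$, by a draw from $P^\circ$. The probability that a removed or inserted observation has $|X|>1$ is at most $c\lambda M^5=c/M$. The change of $S(X^\circ)$ has mean and variance of absolute value at most $c/M$. By Chebyshev's inequality, $S(X)$ changes by at most one with probability at least $1-\eta$. Combining this coupling with the first inequality in (6) gives the second. $\blacksquare$

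## References

[1] G. Gül, "Asymptotically minimax robust hypothesis testing," arXiv:1711.07680.

[2] G. Gül, "Asymptotically minimax robust likelihood ratio test," arXiv:2602.08174.

[3] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[4] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[5] G. Gül, "A structural separation between Chernoff and convex-order optimality in robust testing," arXiv:2606.10977.

[6] L. Birgé, "Sur un théorème de minimax et son application aux tests," *Probab. Math. Statist.*, vol. 3, 1984.

[7] A. Goldenshluger, A. Juditsky and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, 2015.

[8] E. Vera-Sigüenza and A. R. Esposito, "Finite sample bounds for composite hypothesis testing," arXiv:2608.28068.

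[9] M. Mosonyi, Z. Szilágyi and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," arXiv:2011.04645.

[10] L. Lami, "A doubly composite Chernoff–Stein lemma and its applications," arXiv:2510.06342.

[11] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[12] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Information Theory*, 1962.

[13] M. Tomamichel and M. Hayashi, "Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions," arXiv:1511.04874.

[14] Y.-W. Huang and P. Moulin, "Strong large deviations for composite hypothesis testing," *Proc. IEEE ISIT*, 2014.

[15] R. Bell and T. M. Cover, "Game-theoretic optimal portfolios," *Management Sci.*, vol. 34, 1988.

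[16] P. Grünwald, R. de Heide and W. Koolen, "Safe testing," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[17] M. Larsson, A. Ramdas and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

[18] A. N. Kolmogorov, "Two uniform limit theorems for sums of independent random variables," *Theory Probab. Appl.*, vol. 1, 1956.

[19] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," *Proc. ACM STOC*, 2013.

[20] C.-G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrsch. Verw. Gebiete*, vol. 9, 1968.

[21] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.

[22] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
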